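# The Convex Hull Level of the Special-Structure RLT Hierarchy for 0-1 Mixed Integer Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The hierarchy **RLT1** of Driscoll (1995) multiplies the constraints of a linear mixed 0-1 problem by products of $p$ inequalities. These inequalities define a polytope $S$ that lies in the $n$-dimensional unit cube and meets each of its facets. The hierarchy is known to produce the convex hull at level $n$. Under the same assumptions, level $\min\{n,p-n\}$ is shown to suffice, and this bound is best possible for all $p>n$.

The least level $\rho(S)$ that produces the convex hull for all linear side constraints, with continuous variables allowed, is then bounded from both sides. If the set $V$ of binary points of $S$ is nonempty, then
$$\mu\le\rho(S)\le\mu+\lfloor\log_2|V|\rfloor+1.$$
Here $\mu$ is the larger of a hyperplane covering number $\tau$ and the level needed to convexify $S$ alone. Over general polytopes $S$, the logarithmic term is asymptotically sharp, including its coefficient. For packing and covering systems with nonnegative coefficients, $\rho(S)$ equals $\tau$ or $\tau+1$. For generalized upper bounding (GUB) constraints, and for variable upper bounding (VUB) constraints that define a partial order, it is determined exactly.

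## 1. Introduction

The size of a Reformulation-Linearization Technique (RLT) relaxation grows exponentially with its level. It is therefore important to know how far a special structure lowers the level at which the convex hull appears. The main theorem of Driscoll (1995, Theorems 1 and 2 and Corollary 1), published in Sherali, Adams and Driscoll (1998), shows that the **RLT1** relaxations are nested, dominate those of the Sherali–Adams hierarchy **RLT0**, and reach the convex hull at level $n$. This last guarantee is the same as that of **RLT0**, so it does not reflect the structure being exploited.

### 1.1. Statement of scope and contributions

We leave the hierarchy unchanged and replace $n$ by quantities that depend on the structure set $S$. The source's standing assumption, restated as (2) below, is in force throughout.

1. Level $d$ convexifies every set of binary variables whose *rank* is at most $d$, where the rank is computed from the multipliers that express the bound factors (Theorem 1). Consequently, level $\min\{n,p-n\}$ gives the convex hull (Corollary 1). The coefficients of $S$ are arbitrary, and its vertices may be fractional.
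2. For every $S$ that contains a binary point, the worst-case level over all side constraints equals $\mu$ up to an additive term $\log_2|V|+1$ (Theorem 2). When $S$ has binary vertices, $\mu$ is a purely combinatorial covering number.
3. For general $S$, that additive term cannot be reduced by any constant factor (Theorem 3).
4. For packing and covering structures the level is found to within one (Proposition 1). For GUB and partial-order VUB structures it is found exactly (Examples 1 and 2). The GUB formula corrects an assertion in Driscoll (1995).

### 1.2. Historical perspective

Sherali and Adams (1990, 1994) proved that **RLT0** converges at level $n$. Laurent (2003) gives examples in which all $n$ levels are needed. For **RLT1**, Driscoll (1995, Section 3.2) obtained earlier convergence for GUB constraints by simplifying the factor products, and related VUB chains to them by a change of variables. We know of no earlier bound below $n$ for a general structure set.

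Hof and Walter (2025) studied which disjunctions are dominated by the first bound-factor level, and showed that those given by a GUB equation are. Bodur, Dash and Günlük (2017) reached the convex hull in $\lceil n/2\rceil$ steps with a different operator, which adds split cuts in the lifted space. Worah (2012) proved rank bounds for specific problems in hierarchies that multiply constraints together.

For continuous concavo-convex programs and for facial disjunctions, Tawarmalani (2024) built finite hierarchies from rational barycentric coordinates. He also noted the exactness of RLT over products of simplices. The number $p-n$ occurs in that subject as the degree of the rational coordinates of Warren (1996). Our bound uses only polynomial factors and the identities $x_t^2=x_t$.

Theorem 2 borrows two ideas from learning theory. Our covering number is a polyhedral version of the extended teaching dimension of Hegedüs (1995), and our induction uses the majority vote of the halving algorithm (Littlestone (1988)). Theorem 3 uses a standard Boolean function that has high degree and short certificates (see Buhrman and de Wolf (2002)).

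### 1.3. Organization

Section 2 restates the hierarchy and gives two preliminary lemmas. Section 3 proves the general bounds. Section 4 treats particular structures, and Section 5 concludes.

## 2. The Reformulation-Linearization Framework

### 2.1. The hierarchy RLT1

Let $N=\{1,\dots,n\}$, and let $S=\{x\in\mathbb R^n: g_i(x)\ge0,\ i=1,\dots,p\}$ with each $g_i$ affine. Consider
$$X=\{(x,y)\in\mathbb R^n\times\mathbb R^m:\ Ax+Dy\ge b,\ y\ge0,\ x\in S,\ x\text{ binary}\}.\tag{1}$$
A *constraint* of $X$ is any of the affine functions required to be nonnegative in (1), including the $g_i$ and the components of $y$. We call $Ax+Dy\ge b$ the *side constraints*, and write $V=S\cap\{0,1\}^n$.

As in Driscoll (1995), assume that
$$\min\{x_t:x\in S\}=0,\qquad \max\{x_t:x\in S\}=1\qquad\forall\,t\in N.\tag{2}$$
Linear programming duality then gives multipliers $\lambda^t,\pi^t\ge0$ that express the *bound factors*:
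$$x_t=\sum_i\lambda_i^tg_i,\qquad 1-x_t=\sum_i\pi_i^tg_i.\tag{3}$$

Let $R$ be the ring of polynomials in $x$ modulo the identities $x_t^2=x_t$. We identify it with the ring of real functions on $\{0,1\}^n$, and let $R_d$ denote its elements of degree at most $d$. An *$S$-factor of order $d$* is a product of $d$ of the $g_i$, with repetitions allowed. Let $H_d\subseteq R_d$ be the convex cone generated by these factors, and put
$$Z_d=H_d\cap(-H_d).$$
Three elementary properties will be used repeatedly.

**(P1)** By (3) and Farkas' lemma, $H_1$ consists of all affine functions that are nonnegative on $S$. In particular, $1\in H_1$, so $H_d\subseteq H_{d+1}$. Also $H_dH_{d'}\subseteq H_{d+d'}$, and every element of $H_d$ is nonnegative on $V$. The cones depend only on the set $S$, not on its description.

**(P2)** Each $Z_d$ is a linear space. Since monomials of degree at most $d'$ belong to $H_{d'}$, we have $Z_dR_{d'}\subseteq Z_{d+d'}$.

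**(P3)** If $h,h'\in H_d$ and $h+h'\in Z_d$, then $h\in Z_d$, because $-h=h'-(h+h')$.

Assigning values to the linearized product variables amounts to choosing a linear functional $L$ on $R+y_1R+\dots+y_mR$. The level $d$ relaxation of **RLT1**, for $d\ge0$, is then
$$L(1)=1,\qquad L(ha)\ge0\quad\text{for all }h\in H_d\text{ and all constraints }a.\tag{4}$$
Such an $L$ is nonnegative on $H_{d+1}$, and so vanishes on $Z_{d+1}$. The projected relaxation $\bar X_{P_d}$ consists of the points $(L(x),L(y))$. These sets decrease with $d$ and contain $\operatorname{conv}(X)$. The set $\bar X_{P_0}$ is the linear programming relaxation.

Call level $d$ *exact* for $X$ if $\bar X_{P_d}=\operatorname{conv}(X)$. Define $\rho=\rho(S)$ as the least level that is exact for every $X$ of the form (1) with the given $S$.

If $X\neq\emptyset$ and level $d$ is exact, linear programming duality applied to (4) expresses every affine function $f$ that is nonnegative on $X$ as
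$$f=\sum_a h_a\,a,\qquad h_a\in H_d,\tag{5}$$
where $a$ ranges over the constraints. Any nonnegative constant term is absorbed by means of (3).

### 2.2. Partitions of unity

For $B\subseteq N$, let $X_B$ be the set of points of $\bar X_{P_0}$ at which $x_t$ is binary for all $t\in B$. Thus $X_N=X$. A *resolution of $B$ at level $d$* is a finite family of pairs $(h_j,u^j)\in H_d\times\{0,1\}^B$ such that
$$\sum_jh_j=1,\qquad h_j(x_t-u_t^j)\in Z_{d+1}\quad\forall\,j,\ \forall\,t\in B.$$
The first lemma is the usual Sherali–Adams decomposition argument in this notation.

**Lemma 1.** If $B$ has a resolution at level $d$, then $\bar X_{P_d}\subseteq\operatorname{conv}(X_B)$ for every $X$ of the form (1).

**Proof.** Let $L$ satisfy (4), and put $\theta_j=L(h_j)$ and $\zeta^j=(L(h_jx),L(h_jy))$. The $\theta_j$ are nonnegative and sum to one, and the $\zeta^j$ sum to $(L(x),L(y))$. Moreover, $\zeta^j_t=\theta_ju^j_t$ for $t\in B$.

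By (4), $\zeta^j$ satisfies each constraint after its constant term is multiplied by $\theta_j$. If $\theta_j>0$, it follows that $\zeta^j/\theta_j\in X_B$. If $\theta_j=0$, then $\zeta^j$ is a recession direction of $\bar X_{P_0}$ whose components in $B$ are zero. Adding all such directions to one $\zeta^j$ with $\theta_j>0$ yields the required convex combination. ∎

For $u\in\{0,1\}^n$, define
$$\Delta_u(x)=\sum_{t:u_t=0}x_t+\sum_{t:u_t=1}(1-x_t).$$
At binary points this is the Hamming distance from $u$.

**Lemma 2.** Let $V\ne\emptyset$ and $d\ge\rho(S)$. Then $1$ is a nonnegative combination in $R$ of $S$-factors of order $d$, each of which is nonzero at no more than one point of $V$.

**Proof.** Use one continuous variable $y\ge0$ and the side constraints $y\ge1-\Delta_u(x)$ for $u\in V$. Then $y\ge1$ holds on $X$. By (5),
$$y-1=\sum_{u\in V}h_u\,(y-1+\Delta_u)+h'y+h'',$$
with $h_u,h'\in H_d$ and $h''\in H_{d+1}$. Comparing coefficients of $y$ gives $1=h'+\sum_uh_u$.

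Now set $y=1$ and $x=v\in V$. All terms on the right are nonnegative and their sum is zero. Hence $h'(v)=0$, and $h_u(v)=0$ for $u\ne v$. Since $S$-factors are nonnegative on $V$, every factor that occurs with a positive coefficient in $h'$ or $h_u$ inherits these zeros. ∎

## 3. New Bounds on the Convex Hull Level

### 3.1. A rank bound

Let $P^+$ index those $g_i$ that are not identically zero on $S$. For any choice of multipliers in (3), define
$$\ell^t=(\lambda_i^t+\pi_i^t)_{i\in P^+},\qquad r(B)=\dim\operatorname{span}\{\ell^t:t\in B\}.$$
Since $\sum_{i\in P^+}\ell_i^tg_i=1$ on $S$, no $\ell^t$ is zero. Dominance over **RLT0** gives $\bar X_{P_d}\subseteq\operatorname{conv}(X_B)$ when $|B|\le d$. The next theorem replaces cardinality by rank.

**Theorem 1 (Convexification by Rank).** If $r(B)\le d$, then $\bar X_{P_d}\subseteq\operatorname{conv}(X_B)$ for every $X$ of the form (1). In particular, $\rho(S)\le r(N)$.

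**Proof.** For $s\in N$, we have in $R$
$$0=x_s(1-x_s)=\sum_i\lambda_i^sg_i(1-x_s)=\sum_i\pi_i^sg_ix_s.$$
Every summand lies in $H_2$. By (P3),
$$\lambda_i^s>0\ \Rightarrow\ g_i(x_s-1)\in Z_2,\qquad \pi_i^s>0\ \Rightarrow\ g_ix_s\in Z_2.\tag{6}$$
Thus the single factor $g_i$ fixes every variable $x_s$ with $\ell_i^s>0$.

We construct a resolution of $B$ at level $d$ by induction on $d$. If $B=\emptyset$, take $h=1$. Otherwise $d\ge1$. Choose $t\in B$ and write
$$1=\sum_i(\lambda_i^t+\pi_i^t)g_i.\tag{7}$$
If $i\notin P^+$, then $g_i\in Z_1$. The corresponding term of (7) may therefore be paired with any $u\in\{0,1\}^B$.

Next let $i\in P^+$ and $\ell_i^t>0$, and put $B_i=\{s\in B:\ell_i^s=0\}$. Every vector in the span of $\{\ell^s:s\in B_i\}$ has $i$th component zero, whereas $\ell^t$ does not. Hence $r(B_i)\le d-1$, and $B_i$ has a resolution $(h_j,u^j)$ at level $d-1$.

Extend each $u^j$ to the indices $s\in B\setminus B_i$ by setting $u_s^j=1$ if $\lambda_i^s>0$, and $u_s^j=0$ otherwise. In the latter case $\pi_i^s>0$. Then
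$$g_ih_j(x_s-u_s^j)\in Z_{d+1}\qquad\forall\,s\in B.$$
For $s\in B_i$ this follows from the induction hypothesis and (P2). For $s\notin B_i$ it follows from (6) and (P2).

Replacing each such term $\ell_i^tg_i$ of (7) by the terms $\ell_i^tg_ih_j$ gives a resolution of $B$ at level $d$. Lemma 1 completes the proof. ∎

**Corollary 1.** If $S$ has $p^*$ facets, then
$$\rho(S)\le\min\{n,\ p^*-\dim S\}\le\min\{n,\ p-n\}.$$

**Proof.** Clearly $r(N)\le n$. The set $S$ is described by the inequalities with $i\notin P^+$ together with one inequality for each facet. Choose the multipliers (3) from this subsystem. Each $\ell^t$ then lies in the space
$$\Big\{\ell\in\mathbb R^{p^*}:\ \sum_i\ell_ig_i\text{ is constant on }S\Big\}.$$
Because $S$ is bounded, the linear parts of its facet inequalities span all linear functions on the direction space of its affine hull. The displayed space therefore has dimension $p^*-\dim S$.

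Finally, at least $n-\dim S$ indices lie outside $P^+$, so $p\ge p^*+n-\dim S$. ∎

**Remark 1.** Level 1 is thus exact for every simplex that satisfies (2), whether or not its vertices are binary. Example 1 will show that the bound $\min\{n,p-n\}$ is attained for all $p>n$. ■

### 3.2. A two-sided bound

Assume from now on that $V\ne\emptyset$. For $w\in\{0,1\}^n$, say that a product of elements of $H_1$ *isolates* $w$ if it is nonzero at $w$ and is nonzero at no more than one point of $V$. The point $w$ need not belong to $V$. Let $\tau(w)$ be the least number of terms in such a product, and put
$$\tau=\max_{w\in\{0,1\}^n}\tau(w).$$
Bound factors show that $\tau\le n$.

Each term of an isolating product is a nonnegative combination of the $g_i$, and can be replaced by any $g_i$ in that combination that is nonzero at $w$. Hence $\tau(w)$ is the least number of constraint hyperplanes that miss $w$ and cover all but at most one point of $V$.

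Let $\rho_0$ be the least level that is exact when there are no side constraints and no continuous variables, and put
$$\mu=\max\{\tau,\rho_0\}.$$
If $S$ has binary vertices, then $\rho_0=0$ and $\mu=\tau$. In general, (5) gives
$$f\text{ affine and nonnegative on }V\ \Longrightarrow\ f\in H_{\rho_0+1}.\tag{8}$$

For each $u\in V$, scale an isolating product to obtain $\delta_u\in H_\tau$ that equals one at $u$ and zero on $V\setminus\{u\}$. Define the linear space
$$I=\{f\in R_{\tau+1}: f=0\text{ on }V\}.$$

**Lemma 3.**

(a) If $d\ge\tau$, $I\cap R_\tau\subseteq Z_d$ and $I\subseteq Z_{d+1}$, then $\rho(S)\le d$.

(b) Let $w\in\{0,1\}^n$, and let $\chi_t\in\{x_t,1-x_t\}$ be the bound factor that vanishes at $w$. Every $f\in I$ with $f(w)=0$ belongs to $M=\sum_{t\in N}\chi_tI$.

**Proof.** (a) The function $h=1-\sum_u\delta_u$ lies in $I\cap R_\tau\subseteq Z_d$. Also, each $\delta_u(x_t-u_t)$ lies in $I\subseteq Z_{d+1}$. The pairs $(\delta_u,u)$, together with $(h,0)$, therefore resolve $N$ at level $d$. Apply Lemma 1.

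(b) Expand $f$ as a multilinear polynomial in the $\chi_t$. It has no constant term, so $f=\sum_t\chi_tq_t$ with $q_t\in R_\tau$. Since $q_t-\sum_uq_t(u)\delta_u\in I$, we obtain
$$f-\sum_{u\in V}\delta_ua_u\in M,\qquad\text{where }a_u=\sum_tq_t(u)\chi_t.$$
It remains to show that $\delta_ua_u\in M$ for each $u\in V$.

We have $a_u(u)=f(u)=0$, so the coefficients of those $\chi_t$ with $\chi_t(u)=1$ sum to zero. Hence $a_u$ is a linear combination of factors $\chi_t$ with $\chi_t(u)=0$, and of differences $\chi_s-\chi_t$ with $\chi_s(u)=\chi_t(u)=1$. In these two cases, respectively,
$$\delta_u\chi_t=\chi_t\,[\delta_u\chi_t],\qquad \delta_u(\chi_s-\chi_t)=\chi_s\,[\delta_u(1-\chi_t)]-\chi_t\,[\delta_u(1-\chi_s)].$$
Each bracketed function belongs to $I$. ∎

**Theorem 2 (Level of Convergence).** If $S$ satisfies (2) and $V\neq\emptyset$, then
$$\mu\ \le\ \rho(S)\ \le\ \mu+\lfloor\log_2|V|\rfloor+1.$$

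**Proof.** By definition, $\rho\ge\rho_0$. Evaluate the identity of Lemma 2, with $d=\rho$, at any $w\in\{0,1\}^n$. One of its $S$-factors is nonzero at $w$, and so isolates $w$. Thus $\rho\ge\tau$.

For the upper bound, put $k=\lfloor\log_2|V|\rfloor$ and $d=\mu+k+1$. For a product $F$ of bound factors, with repetitions allowed, let $V_F=\{v\in V:F(v)=1\}$. We prove the following by downward induction on $j=k,k-1,\dots,0$.

*Claim. If $F$ is a product of $j$ bound factors and $|V_F|<2^{k+1-j}$, then $FI\subseteq Z_d$.*

For $j=0$ the claim gives $I\subseteq Z_d$, and Lemma 3(a) then proves the theorem.

*The case $j=k$.* Here $|V_F|\le1$. Choose $w\in V$ with $V_F\subseteq\{w\}$, and define $\chi_t$ as in Lemma 3(b). Let $\Delta$ be the sum of the complements of the $k$ bound factors in $F$. Then $F\Delta=0$, and $\Delta\ge1$ on $V\setminus V_F$. It follows that $\Delta-\chi_t\ge0$ on $V$. By (8),
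$$-F\chi_t=F(\Delta-\chi_t)\in H_{k+\rho_0+1}\subseteq H_d.$$
Since also $F\chi_t\in H_{k+1}$, we have $F\chi_t\in Z_d$.

Let $h$ be a product of at most $\tau$ of the $\chi_s$. Both $h$ and $1-h$ lie in $H_\tau$, the latter because it telescopes into a sum of products of at most $\tau$ bound factors. The two terms on the right of
$$F\chi_t=F\chi_th+F\chi_t(1-h)$$
thus lie in $H_{k+1+\tau}\subseteq H_d$, and (P3) gives $F\chi_th\in Z_d$. Every $f\in I$ vanishes at $w$, and so is a linear combination of such products $\chi_th$. Therefore $Ff\in Z_d$.

*The case $j<k$.* For each $t$, let $w_t$ be a most frequent value of the $t$th coordinate on $V_F$, breaking ties arbitrarily. Define $\chi_t$ with respect to this $w$. Then $|V_{F\chi_t}|\le|V_F|/2<2^{k-j}$, so the induction hypothesis gives
$$F\chi_tI\subseteq Z_d\qquad\forall\,t\in N.\tag{9}$$
By Lemma 3(b), $Ff\in Z_d$ whenever $f\in I$ and $f(w)=0$. If $w\in V$, this covers all of $I$.

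Suppose that $w\notin V$. Take a product of at most $\tau$ terms that isolates $w$. If it is nonzero at some $v\in V$, multiply it by a bound factor that equals one at $w$ and zero at $v$. This gives $q\in H_{\tau+1}\cap I$ with $q(w)\ne0$.

Since $w\notin S$, some constraint has $g_i(w)=-\gamma<0$. The affine function $g_i+\gamma$ vanishes at $w$, so it is a linear combination of the $\chi_t$. By (9),
$$Fqg_i+\gamma Fq\in Z_d.$$
Both terms lie in $H_{j+\tau+2}\subseteq H_d$. Hence $Fq\in Z_d$ by (P3). Every element of $I$ is a scalar multiple of $q$ plus an element of $I$ that vanishes at $w$, and the claim follows. ∎

**Corollary 2.** Under the assumptions of Theorem 2,
$$\mu\le\rho(S)\le\mu\log_2(2en/\mu)+1.$$
In particular, along any sequence of structure sets that have binary vertices and satisfy (2), $\rho=o(n)$ if and only if $\tau=o(n)$.

**Proof.** If $\mu=0$, then $S=\operatorname{conv}(V)$ is a single point, contrary to (2). So $1\le\mu\le n$. The $\delta_u$ are linearly independent elements of $R_\mu$, whence
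$$|V|\le\sum_{j\le\mu}\binom nj\le(en/\mu)^\mu.$$
Substitute this in Theorem 2. ∎

### 3.3. Sharpness of the logarithmic term

**Theorem 3 (Necessity of the Additive Term).** For each integer $s\ge2$, there is a polytope $S$ satisfying (2), with $n=9s^2$, such that
$$\log_2|V|\le s^2+4\log_2s+4\qquad\text{and}\qquad\rho(S)\ge\mu+s^2-s-2.$$
Thus $\rho(S)-\mu=(1-o(1))\log_2|V|$ as $s\to\infty$. These polytopes are not asserted to have binary vertices.

**Proof.** *Construction.* Put $k=s^2$ and $T=2k$. The variables are $x=(z,\xi)$, where $z$ has $k$ components and $\xi$ has $4T$. Let
$$\phi(z)=\prod_{i=1}^s\Big(1-\prod_{j=1}^s(1-z_{ij})\Big).$$
This Boolean function has degree $k$. Its value at any binary point is forced by $s$ coordinates: either a row of zeros, or a one in every row.

Let $Q=Q_0\cup Q_1$ be a disjoint union with $|Q_0|=|Q_1|=T$. Each $a\in Q$ indexes two components $\xi_a,\xi_a'$ of $\xi$, with unit vectors $e_a,e_a'$. Put $\eta_a=e_a+e_a'$, and for $c=0,1$ define
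$$G_c=\{e_a,\ e_a',\ \eta_a,\ \eta_a+\eta_b:\ a\in Q_c,\ b\in Q\setminus\{a\}\}.$$
Fix a finite description of each $\operatorname{conv}(G_c)$ by affine inequalities $\gamma(\xi)\ge0$. Choose $K$ larger than every value of every $|\gamma|$ on the unit cube. Write $|\xi|$ for the sum of the components of $\xi$.

Define $S$ by the unit bounds on all variables, by $1\le|\xi|\le4$, and by
$$\gamma(\xi)+K\Delta_{z^*}(z)\ge0\tag{10}$$
for every binary $z^*$ and every $\gamma$ in the description of $\operatorname{conv}(G_{\phi(z^*)})$.

The slice of $S$ at any binary $z$ is $\operatorname{conv}(G_{\phi(z)})$. Hence
$$V=\{(z,\xi):z\in\{0,1\}^k,\ \xi\in G_{\phi(z)}\}.$$
Condition (2) holds, and $|V|\le2^k(2T^2+2T)\le16k^22^k$. Theorem 1, applied with $B$ indexing the $z$-variables, gives $\rho_0\le k$.

*Upper bound on $\tau$.* Let $w=(z,\xi)$ be binary. If $\xi=0$, use $s$ bound factors that equal one at $z$ and force the value $c=\phi(z)$. Together with the factors $1-\xi_a$ for $a\in Q_c$ and the factor $|\xi|-1$, they give a product that is nonzero at $w$ and vanishes on $V$.

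If $\xi\ne0$, use $k$ bound factors to fix $z$, and two more to fix a nonzero pair $(\xi_a,\xi_a')$. At most one point of $V$ survives unless this pair is $(1,1)$. In that case one more factor suffices. It is $4-|\xi|$ if $\xi=\eta_a$, and otherwise it is a variable from another pair that equals one at $w$. Since $k+3\le T+s+1$, we conclude that
$$\mu\le T+s+1.\tag{11}$$

*Factors that vanish on $V$.* Let $q$ be an $S$-factor of order $\nu<2T$ that vanishes on $V$, and suppose that $q(z,0)$ is not identically zero on $\{0,1\}^k$. We show that $\phi$ is constant on the support of $q(z,0)$, and that this function has degree at most $\nu-T$.

Write the terms of $q$ as $\alpha_i(z)+\beta_i(\xi)$ for $i=1,\dots,\nu$, with $\alpha_i$ affine and $\beta_i$ linear. Say that term $i$ *serves* $a\in Q$ if it vanishes at some $(z,\eta_a)\in V$ with $\alpha_i(z)\ne0$.

In that situation, the values of the term at $(z,e_a)$ and $(z,e_a')$ are nonnegative and sum to $\alpha_i(z)$. Thus $\alpha_i(z)>0$ and $\beta_i(\eta_a)<0$. Nonnegativity at $(z,\eta_a+\eta_b)$ gives $\beta_i(\eta_b)\ge0$ for all $b\ne a$. So each term serves at most one index.

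Moreover, a serving term has $\alpha_i>0$ on all of $\{0,1\}^k$. Indeed, either $\alpha_i$ is constant, or the term has the form (10). In the latter case it can vanish at a binary point only when $z=z^*$, and this is where $\alpha_i$ is smallest.

If $q(z,0)\ne0$ and $\phi(z)=c$, then for each $a\in Q_c$ some term vanishes at $(z,\eta_a)$, and that term serves $a$. Since $\nu<2T$, only one value of $c$ can arise in this way. Fix it. For $a\in Q_c$, let $J_a$ be the set of terms that serve $a$. These sets are nonempty and disjoint. Let $q'(z)$ be the product of the $\alpha_i(z)$ over all remaining terms. On $\{0,1\}^k$ we have
$$q(z,0)=q'(z)\prod_{a\in Q_c}\Big[\prod_{i\in J_a}\alpha_i(z)-\prod_{i\in J_a}\big(\alpha_i(z)+\beta_i(\eta_a)\big)\Big].\tag{12}$$
To verify this, note that both sides vanish if $q'(z)=0$. Otherwise $q(z,0)\neq0$, because serving terms have positive $\alpha_i$. The second product in each bracket is then zero, as just observed.

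The terms of degree $|J_a|$ cancel within each bracket. Hence (12) has degree at most $\nu-T$.

*Lower bound on $\rho$.* Suppose that $\rho\le T+k-2$, and apply Lemma 2 with $d=T+k-2$. Each resulting $S$-factor is nonzero at no more than one point of $V$, and every point of $V$ has $\xi\ne0$. Multiplying each factor by the complement of a suitable $\xi$-variable therefore makes it vanish on $V$, without changing its values at $\xi=0$.

Thus $1$ is a linear combination of functions $q(z,0)$ of the kind just studied, with $\nu=T+k-1<2T$. The terms supported on $\{z:\phi(z)=1\}$ sum to $\phi$. Each has degree at most $k-1$, which is a contradiction. So $\rho\ge T+k-1$, and (11) completes the proof. ∎

## 4. Applications to Special Structures

For the structures that motivated **RLT1**, the logarithmic term can be dropped.

**Proposition 1.** Let $S=\{x\ge0:Cx\le c\}$ satisfy (2), where $C\ge0$. Then $\tau\le\rho(S)\le\tau+1$. If $C$ is a 0-1 matrix and $c$ is integral, then $\rho(S)=\tau$. The same statements hold for covering systems $\{x\in[0,1]^n:Cx\ge c\}$ that satisfy (2).

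**Proof.** Complementing all variables reduces the covering case to the packing case. In the packing case $0\in V$, and the lower bound follows from Theorem 2.

Write $x^J=\prod_{t\in J}x_t$, and identify binary points with their supports. Since $V$ is closed under taking subsets, Möbius inversion shows that a polynomial vanishing on $V$ involves only monomials $x^J$ with $J\notin V$.

For such a $J$, some row $\sum_ta_tx_t\le a_0$ has $\sum_{t\in J}a_t>a_0$. In $R$,
$$x^J\Big(a_0-\sum_ta_tx_t\Big)+\sum_{t\notin J}a_tx^Jx_t+\Big(\sum_{t\in J}a_t-a_0\Big)x^J=0.\tag{13}$$
By (P3), $x^J\in Z_{|J|+1}$. Lemma 3(a) now applies with $d=\tau+1$.

In the 0-1 case, choose $J'\subset J$ consisting of exactly $a_0$ indices with $a_t=1$, and choose a further such index $t\in J\setminus J'$. Identity (13) with $J'$ in place of $J$ gives $x^{J'}x_t\in Z_{|J'|+1}$. Hence $x^J\in Z_{|J|}$ by (P2), and Lemma 3(a) applies with $d=\tau$. ∎

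**Example 1 (GUB constraints).** Let
$$S=\Big\{x\ge0:\ \sum_{t\in N_i}x_t\le1\ \ \forall\, i\Big\},$$
where the sets $N_i$ may overlap and have union $N$. Let $\kappa$ be the least number of these sets that cover $N$. Then $\rho(S)=\kappa$.

Sufficiency is implicit in Driscoll (1995), and also follows from Theorem 1. Assign each $t$ to a set $N_i\ni t$ in a minimum cover, and use
$$1-x_t=\Big(1-\sum_{s\in N_i}x_s\Big)+\sum_{s\in N_i\setminus\{t\}}x_s.$$
The vector $\ell^t$ then depends only on $i$, so $r(N)\le\kappa$.

Necessity holds even for a pure 0-1 problem with one side constraint. Put $\sigma=\sum_tx_t$ and impose $2\sigma\ge1$. If level $d$ is exact, (5) gives
$$\sigma-1=h\,(2\sigma-1)+h',\qquad h\in H_d,\ h'\in H_{d+1}.$$
Evaluation shows that $h$ is positive at the origin and zero at every unit vector. Some $S$-factor of order $d$ has the same properties. It must consist of GUB constraints whose sets cover $N$, so $d\ge\kappa$.

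Partitioning $N$ into $\min\{n,p-n\}$ sets, and repeating constraints if $p>2n$, shows that Corollary 1 is best possible for all $p>n$. ■

**Remark 2.** Example 3 of Driscoll (1995) asserts that the independence number of the GUB intersection graph is always a sufficient level. By Example 1, this is correct precisely when that number equals $\kappa$, as it does for disjoint sets. If the $N_i$ are all the pairs in $N$ and $n\ge3$, the independence number is $1$, whereas $\rho(S)=\lceil n/2\rceil$. ■

**Example 2 (VUB constraints).** Let $\prec$ be a partial order on $N$ whose largest antichain has $\omega$ elements, and let
$$S=\{x\in[0,1]^n:\ x_s\le x_t\text{ whenever }s\prec t\}.$$
Then $\rho(S)=\omega$.

By the theorem of Dilworth (1950), $N$ can be partitioned into $\omega$ chains. A chain $t_1\prec\dots\prec t_j$ supplies the factors
$$x_{t_1},\quad x_{t_2}-x_{t_1},\quad\dots,\quad 1-x_{t_j}.$$
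Each variable of the chain is the sum of an initial segment of this list, and its complement is the sum of the rest. Thus $\ell^t$ depends only on the chain, and $r(N)\le\omega$.

Conversely, take an antichain $W$ of size $\omega$. Fix at one every variable strictly above an element of $W$, and fix at zero the other variables outside $W$. All $2^\omega$ completions belong to $V$. A polynomial that is nonzero at exactly one of them has degree at least $\omega$. Hence $\rho(S)\ge\tau\ge\omega$. ■

**Example 3 (A cardinality constraint).** Let $S=\{x\in[0,1]^n:\sum_tx_t\le2\}$. The only constraint hyperplane that misses the origin and contains the $t$th unit vector is $x_t=1$. Therefore $\rho(S)=\tau=n$, although $S$ has binary vertices and $|V|=O(n^2)$. A small feasible set does not by itself lower the level. ■

## 5. Finale

### 5.1. Conclusions

Under its original assumptions, **RLT1** produces the convex hull by level $\min\{n,p-n\}$, and no better bound in terms of $n$ and $p$ exists. When $S$ contains a binary point, the worst-case level is governed by two quantities: the level needed for $S$ alone, and the number of hyperplanes needed to isolate a binary point. The larger of the two determines it up to an additive $\log_2|V|+1$, and this error is asymptotically attained.

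### 5.2. Extensions

Two questions remain open. The first is whether the logarithmic term is needed when $S$ has binary vertices. The second is whether $\rho(S)$ can be bounded by a function of $\mu$ alone.

## References

BODUR, M., S. DASH, AND O. GÜNLÜK. 2017. A new lift-and-project operator. *Eur. J. Oper. Res.* **257**, 420–428.

BUHRMAN, H., AND R. DE WOLF. 2002. Complexity measures and decision tree complexity: a survey. *Theoret. Comput. Sci.* **288**, 21–43.

DILWORTH, R.P. 1950. A decomposition theorem for partially ordered sets. *Ann. Math.* **51**, 161–166.

DRISCOLL, P.J. 1995. A new hierarchy of relaxations for 0-1 mixed integer problems with application to some specially structured problems. Ph.D. Dissertation, Virginia Polytechnic Institute and State University.

HEGEDÜS, T. 1995. Generalized teaching dimensions and the query complexity of learning. *Proc. 8th Conference on Computational Learning Theory*, 108–117.

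HOF, H.A., AND M. WALTER. 2025. Geometry of the reformulation-linearization-technique: domination of disjunctions. arXiv:2511.13805.

LAURENT, M. 2003. A comparison of the Sherali–Adams, Lovász–Schrijver, and Lasserre relaxations for 0-1 programming. *Math. Oper. Res.* **28**, 470–496.

LITTLESTONE, N. 1988. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning* **2**, 285–318.

SHERALI, H.D., AND W.P. ADAMS. 1990. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Disc. Math.* **3**, 411–430.

SHERALI, H.D., AND W.P. ADAMS. 1994. A hierarchy of relaxations and convex hull characterizations for mixed-integer zero-one programming problems. *Disc. Appl. Math.* **52**, 83–106.

SHERALI, H.D., W.P. ADAMS, AND P.J. DRISCOLL. 1998. Exploiting special structures in constructing a hierarchy of relaxations for 0-1 mixed integer problems. *Oper. Res.* **46**, 396–405.

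TAWARMALANI, M. 2024. New finite relaxation hierarchies for concavo-convex, disjoint bilinear programs, and facial disjunctions. arXiv:2405.11068.

WARREN, J. 1996. Barycentric coordinates for convex polytopes. *Adv. Comput. Math.* **6**, 97–108.

WORAH, P. 2012. Rank bounds for a hierarchy of Lovász and Schrijver. *Electronic Colloquium on Computational Complexity*, Report TR12-003.
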